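# OPTIMAL RATES OF REGRESSION ESTIMATION BY BERNSTEIN-DURRMEYER POLYNOMIALS ALONG CURVES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rafajłowicz and Skubalska-Rafajłowicz estimated a regression function of $d$ variables by a univariate Bernstein-Durrmeyer polynomial fitted along a space-filling curve. They obtained the optimal MISE rate $n^{-2s/(2s+d)}$ for Hölder smoothness $s\le1$. We treat $s>1$ and $d\ge2$, under uncorrelated errors, by combining $K$ such fits. Each fit has its own observations, taken along a curve that may depend on $n$ and $s$. For convex combinations we find the best possible exponent for all $s$, $d$ and $K$. It is attained by Lissajous curves, one of which already outperforms the Peano and Hilbert curves. For $1<s\le2$ the rate $n^{-2s/(2s+d)}$ is attainable if and only if $K\ge d$, even when signed weights are allowed. With signed weights it is attainable for every $s$, with $K$ independent of $n$, but no fixed $K$ serves all $s$.

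*Mathematics Subject Classification:* 62G08, 41A36.
*Keywords:* nonparametric regression, Bernstein-Durrmeyer polynomials, space-filling curves, Lissajous curves.

## 1. Introduction and problem statement

Let $I_d=[0,1]^d$, $d\ge2$. We wish to recover $f\colon I_d\to\mathbb R$ from at most $n$ observations

$$y_i=f(x_i)+\varepsilon_i, \tag{1}$$

where the design points are nonrandom and the errors are centered and uncorrelated, with variances at most $\sigma^2$, $\sigma>0$. Fix $s>1$ and $L>0$, and put $r=\lceil s\rceil-1$. The class $H^s$ consists of the functions whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, those of order $r$ being Hölder continuous with exponent $s-r$ and constant $L$.

A *scan* is a pair formed by a continuous curve $\Phi\colon I_1\to I_d$ and a Borel map $\Psi\colon I_d\to I_1$. Given a scan, a sample size $\nu$ and a degree $N\ge0$, divide $I_1$ into equal intervals $T_1,\dots,T_\nu$ with midpoints $t_i$. Observe (1) at $x_i=\Phi(t_i)$ and form

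$$\hat g(t)=\sum_{i=1}^{\nu}y_i\int_{T_i}R_N(t,u)\,du, \tag{2}$$

$$R_N(t,u)=(N+1)\sum_{l=0}^NB_l(t)B_l(u),\qquad B_l(t)=\binom Nl t^l(1-t)^{N-l}. \tag{3}$$

A *$K$-curve estimator* is

$$\tilde f_n(x)=\sum_{k=1}^Kw_k\,\hat g_k\big(\Psi_k(x)\big), \tag{4}$$

where $\hat g_k$ has its own scan $(\Phi_k,\Psi_k)$, degree $N_k$ and sample of size $n_k$, with $\sum n_k\le n$. These objects and the real weights $w_k$ are nonrandom, but may depend on $n,s,L,\sigma$. We call (4) *convex* if $w_k\ge0$ and $\sum w_k=1$. By $\mathcal R(\tilde f_n)$ we denote the supremum of the mean integrated square error (MISE) $E\|\tilde f_n-f\|^2$ over $f\in H^s$ and over the admissible error laws.

The case $K=1$, $w_1=1$ is the estimator of Rafajłowicz and Skubalska-Rafajłowicz [10]. Their curves, which include those of Peano, Hilbert and Sierpiński, satisfy

$$|\Phi(t)-\Phi(u)|\le L_d|t-u|^{1/d},\qquad \Phi\text{ preserves Lebesgue measure},\qquad \Psi\circ\Phi=\mathrm{id}\ \text{a.e.} \tag{5}$$

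Theorem 2 of [10] gives Stone's optimal rate $n^{-2s/(2s+d)}$ [12] for smoothness $s\le1$. For smoother functions it gives only $n^{-2/(d+2)}$.

**Remark 1.** We do not require a scan to fill the cube, because this can always be arranged. Cut $I_1$ into short intervals, and choose in each a closed subinterval containing no $t_i$. There, replace $\Phi$ by a path with the same end points that visits all of $I_d$. Move $\Psi(x)$ to the first visit of $x$ by the path inserted in the interval containing $\Psi(x)$. Now $\Phi\circ\Psi=\mathrm{id}$, the design is unchanged, and the risk has changed as little as we please. Thus all upper bounds below also hold for genuine space-filling curves, though not for curves obeying (5).

To state the results, put $\beta=\min(s,2)$, $b=(2\beta+d)/(\beta-1)$ and

$$\chi_K=\prod_{j=1}^K\frac{(d-j)_+}{(d-j)_++b},\qquad e_K=\frac{2\beta}{2\beta+d}\,(1-\chi_K). \tag{6}$$

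Section 2 contains the construction, Section 3 the matching lower bound, and Section 4 the extension to signed weights. The results are the following.

1) The smallest risk of a convex $K$-curve estimator is of exact order $n^{-e_K}$.
2) Under (5), with $L_d$ fixed, no convex $K$-curve estimator improves on $n^{-2/(d+2)}$. In contrast, already $e_1>2/(d+2)$.
3) For $1<s\le2$, the plain average of $d$ fits attains Stone's rate. Fewer fits cannot, whatever the weights.
4) With signed weights, finitely many fits attain Stone's rate for any given $s$. Their number must tend to infinity with $s$.

Stone's rate is, of course, attained by $d$-variate methods such as local polynomials. Our subject is what univariate fits can achieve, and here the results known to us stop at smoothness one. This applies to [10], to sampling along the Hilbert curve in [6], and to Schmidt-Hieber's space-filling version [11] of Kolmogorov's superposition theorem [7]. In [8] the Hilbert curve selects basis functions, but the smoother is multivariate.

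Several of our tools have antecedents. That averaging raises the order of bias from one to two is known for random forests [1], [9], where the number of trees grows as a power of $n$. Lissajous curves are used for multivariate polynomial approximation in [2]. Combining several degrees goes back to Butzer [4], and the dimension counts of Appendix B are in the spirit of Vitushkin [13].

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the $L_2(I_d)$ norm, $m=\sqrt{N+1}$ and $m_k=\sqrt{N_k+1}$. Positive constants $c,C$ depend only on $d,s,K,L,\sigma$, and on $L_d$ when (5) is assumed. The sample size $n$ is sufficiently large. Properties **BP 1**–**BP 5** of the kernel are proved in Appendix A.

## 2. Regression estimation along Lissajous curves

Fix $k\le d$, $0<h\le1$ and integers $q_j\ge1/h$, $j\ne k$. List the coordinates other than $k$ in increasing order, and put $k$ last. Let $a_j$ be the product of the $q_i$ over all $i$ preceding $j$ in this list. Then $a\in\mathbb Z^d$ and $|a|=\prod_{j\neq k}q_j$. Define

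$$S(\theta)=(\sin^2\pi\theta_j)_{j\le d},\qquad \Phi(t)=S(2ta),\qquad \mathcal L=\mathbb Ra+\mathbb Z^d. \tag{7}$$

The set $\mathcal L$ is an additive group, made of lines almost parallel to the $k$th axis.

For $f\in H^s$, the function $F=f\circ S$ is $\mathbb Z^d$-periodic and obeys on $\mathbb R^d$ the bounds defining $H^s$, with $C$ in place of $L$. If $z\equiv\tau a \pmod{\mathbb Z^d}$, and $t\in[1/4,3/4)$ is congruent to $\tau/2$ modulo $1/2$, then

$$f(\Phi(t))=F(z). \tag{8}$$

We may therefore define $\Psi(x)$ by specifying a point $z\in\mathcal L$. All the choices made below are Borel in $x$.

**Lemma 1.** (Geometry). *If $v\in\mathbb R^d$ and $q_jv_j\in\mathbb Z$ for $j\ne k$, then $\mathcal L$ has a point within $dh|v|$ of $v$. Moreover, $\mathcal L$ has a point within $(d+1)h$ of any point of $\mathbb R^d$.*

P r o o f. Take $\tau=\sum_jv_j/a_j$, so that $\tau a_i=\sum_jv_ja_i/a_j$. The term $j=i$ is $v_i$. Terms with $j$ preceding $i$ are integers, since $q_j$ divides $a_i/a_j$. In the remaining terms $a_i/a_j\le1/q_i\le h$. This proves the first claim. For the second, reduce the point modulo $\mathbb Z^d$ to $[0,1)^d$, round its coordinates $j\ne k$ down to multiples of $1/q_j$, and apply the first claim. □

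**Lemma 2.** (Bias and variance). *Let $\Phi$ be given by (7), $f\in H^s$, $G=f\circ\Phi$ and $t\in[1/4,3/4]$. Then*

$$\operatorname{var}\hat g(t)\le\frac{Cm}{\nu},\qquad \Big|E\hat g(t)-\int_0^1R_N(t,u)G(u)\,du\Big|\le\frac{C|a|}{\nu}, \tag{9}$$

$$\Big|\int_0^1R_N(t,u)G(u)\,du-G(t)\Big|\le C\Big(\frac{|a|}{m^2}+\frac{|a|^\beta}{m^\beta}\Big). \tag{10}$$

P r o o f. The variance bound follows from **BP 3**. Since $G(t)=F(2ta)$, we have $|G'|\le C|a|$, which gives the rest of (9). Also

$$|G(u)-G(t)-G'(t)(u-t)|\le C|a|^\beta|u-t|^\beta,$$

so (10) follows from **BP 1** and **BP 2**. □

**THEOREM 1.** *For every $s>1$ and $K\ge1$ there is a convex $K$-curve estimator with curves of the form (7) such that, for all $f\in H^s$,*

$$\sup_{x\in I_d}E\big(\tilde f_n(x)-f(x)\big)^2\le Cn^{-e_K}.$$

*For $K=d$ its weights are all equal to $1/d$.*

P r o o f. As $e_K=e_d$ for $K\ge d$, we may assume $K\le d$. We shall read each curve at a point near $x$, choosing these points so that their weighted displacements almost cancel.

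*Parameters.* For $k=1,\dots,K+1$ define $\lambda_k$ and $h_k$ by

$$\log\lambda_k=\log n\prod_{j=k}^K\frac{d-j}{d-j+b},\qquad \lambda_k=nh_k^{2\beta+d}.$$

Thus $h_1\le\dots\le h_{K+1}=1$. Put

$$\epsilon=\Big(\sum_{k\le K}h_k^{-\beta}\Big)^{-1},\qquad w_k=\epsilon h_k^{-\beta},\qquad \delta_k=\epsilon h_k^{1-\beta}.$$

The weights $w_1,\dots,w_K$ sum to one, and they are equal if $K=d$. Furthermore, $\delta_k=w_kh_k$ is nonincreasing, $\delta_{K+1}=\epsilon$, and $\epsilon^2\le h_1^{2\beta}=n^{-e_K}$. From $\delta_k/\delta_{k+1}=(\lambda_{k+1}/\lambda_k)^{1/b}$ we obtain

$$(\delta_k/\delta_{k+1})^{d-k}=\lambda_k,\qquad k\le K. \tag{11}$$

The $k$th curve is (7) with distinguished coordinate $k$, with $h=h_k$, and with the integers

$$q_{kj}=\lceil1/h_k\rceil\quad(j<k),\qquad q_{kj}=\lceil w_k/\delta_{k+1}\rceil\quad(j>k).$$

All of them are at least $1/h_k$. Denote the resulting vector and group by $a^{(k)}$ and $\mathcal L_k$. By (11), $|a^{(k)}|\le C\lambda_kh_k^{1-d}$. Take $n_k=\lfloor n/K\rfloor$ and $N_k=\lceil|a^{(k)}|/h_k\rceil^2-1$. Then

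$$1/h_k\le m_k\le C\lambda_kh_k^{-d}=Cnh_k^{2\beta},\qquad |a^{(k)}|/m_k\le h_k.$$

By Lemma 2, the bias and the standard deviation of $\hat g_k(t)$, as an estimator of $f(\Phi_k(t))$, are at most $Ch_k^\beta$ on $[1/4,3/4]$. After multiplication by $w_k$, both are at most $C\epsilon$.

Write $x=S(\theta)$ with $\theta\in[0,1/2]^d$. It suffices to find $z_k\in\mathcal L_k$ with

$$|z_k-\theta|\le Ch_k,\qquad \Big|\sum_kw_k(z_k-\theta)\Big|\le C\epsilon. \tag{12}$$

Indeed, Taylor's formula then gives $|\sum w_kF(z_k)-F(\theta)|\le C\epsilon+C\sum w_kh_k^\beta\le C\epsilon$, and (8) defines the maps $\Psi_k$.

*Choice of the points.* By Lemma 1, pick $z_k^0\in\mathcal L_k$ within $Ch_k$ of $\theta$. Then $\xi=\sum_kw_k(\theta-z_k^0)$ satisfies $|\xi|\le C\delta_1$. We construct corrections $v_1,\dots,v_K\in\mathbb R^d$ one coordinate $j$ at a time.

Start with $\xi_{1j}=\xi_j$. For $k=1,\dots,\min(j-1,K)$ put

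$$v_{kj}=\frac{\lfloor q_{kj}\xi_{kj}/w_k\rfloor}{q_{kj}},\qquad \xi_{k+1,j}=\xi_{kj}-w_kv_{kj}\in[0,\delta_{k+1}].$$

If $j\le K$, put $v_{jj}=\xi_{jj}/w_j$ and $v_{kj}=0$ for $k>j$, which leaves no remainder. If $j>K$, the remainder is at most $\delta_{K+1}=\epsilon$. Hence $|v_k|\le Ch_k$ and $|\sum w_kv_k-\xi|\le\epsilon$.

By Lemma 1 and the group property, there is $z_k\in\mathcal L_k$ within $Ch_k^2$ of $z_k^0+v_k$. Since $w_kh_k^2\le\epsilon$, these points satisfy (12). □

## 3. Optimality of the exponent

Consider any estimator (4), and now put $\epsilon^2=\mathcal R(\tilde f_n)$. We have $E\hat g_k(t)=\int f\,d\mu_{k,t}$, where $\mu_{k,t}$ is the probability measure that assigns the weights in (2) to the design points. The bias

$$\Delta f(x)=\sum_kw_k\int f\,d\mu_{k,\Psi_k(x)}-f(x)$$

is linear in $f$, and $\|\Delta f\|\le\epsilon$ on $H^s$.

Taking all variances equal to $\sigma^2$ and using **BP 3**, we get $\sum_kw_k^2\min(1,m_k/n_k)\le C\epsilon^2$. Order the terms so that $|w_1|\ge|w_2|\ge\cdots$, and let $J$ be the number of weights with $|w_k|>C_0\epsilon$. If the constant $C_0\ge1$ is large enough, then

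$$m_k\le n_k,\qquad w_k^2m_k\le Cn\epsilon^2\qquad(k\le J). \tag{13}$$

The terms with $k>J$ contribute at most $C\epsilon\sup|f|$ to $\Delta f$. Finally, put $\gamma_k(t)=\int z\,d\mu_{k,t}(z)$.

**Lemma 3.** (Arcs). *Let $1<p\le2$ and $h>0$. Let $V$ be the set of those $t$ for which $\int|z-x|^p\,d\mu_{k,t}(z)\le h^p$ for some $x$. Then $\gamma_k(V)$ is covered by at most $Cm_k$ arcs of length at most $C_ph$.*

P r o o f. By (3), $\mu_{k,t}=\sum_lB_l(t)\mu_k^l$ with probability measures $\mu_k^l$. Let $t\in V\cap(0,1)$ and let $x$ correspond to $t$. Then $\gamma_k-x=\sum_lc_lB_l$ with $c_l=\int(z-x)\,d\mu^l_k$, and Jensen's inequality gives $\sum|c_l|^pB_l(t)\le h^p$. By **BP 4** and Cauchy's estimate, in the notation of Appendix A,

$$|\gamma_k'|\le C_ph/\varrho(t)\quad\text{on } I(t)=[t-\varrho(t),t+\varrho(t)]. \tag{14}$$

So $\gamma_k(I(t))$ has length at most $C_ph$. For $t\in\{0,1\}$ it is a point. It remains to apply **BP 5**. □

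**THEOREM 2.** *Let $s>1$ and let $\tilde f_n$ be a convex $K$-curve estimator.*

1) *For all scans, degrees and sample sizes, $\mathcal R(\tilde f_n)\ge cn^{-e_K}$.*
2) *If all the scans satisfy (5), then $\mathcal R(\tilde f_n)\ge cn^{-2/(d+2)}$.*

P r o o f. We have $w_1\ge1/K$. If $J=0$, then $\epsilon\ge c$, so assume $J\ge1$.

*Part 1.* For $k\le J$ put $h_k=(\epsilon/w_k)^{1/\beta}$, and let $h_{J+1}=1$. Define again $\lambda_k=nh_k^{2\beta+d}$ and $\delta_k=\epsilon h_k^{1-\beta}$. By (13), $m_kh_k^d\le C\lambda_k$ for $k\le J$.

We first show that a small bias forces the measures to be concentrated:

$$w_k\int_{I_d}\mu_{k,\Psi_k(x)}\{z:|z-x|>\rho\}\,dx\le C\epsilon\rho^{-\beta},\qquad0<\rho\le1. \tag{15}$$

Let $s\le2$, $j\le d$ and $0\le\omega\le1/\rho$. The functions $f_1(z)=\cos\omega z_j$ and $f_2(z)=\sin\omega z_j$, multiplied by $c\rho^s$, belong to $H^s$. Moreover,

$$\sum_kw_k\int\big[1-\cos\omega(z_j-x_j)\big]\,d\mu_{k,\Psi_k(x)}=-f_1(x)\Delta f_1(x)-f_2(x)\Delta f_2(x).$$

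The integral over $x$ is therefore at most $C\epsilon\rho^{-s}$. Average over $\omega\in[0,1/\rho]$, and note that $1-(\sin u)/u\ge c$ for $|u|\ge1$. All terms on the left are nonnegative, so (15) follows. For $s>2$, use instead

$$\sum_kw_k\int(z_j-x_j)^2\,d\mu_{k,\Psi_k(x)}=\Delta(z_j^2)(x)-2x_j\Delta(z_j)(x)$$

and Chebyshev's inequality.

Take $p=(1+\beta)/2<\beta$. The integral in (15) is at most $\min\{1,C(h_k/\rho)^\beta\}$, so $\iint|z-x|^p\,d\mu_{k,\Psi_k(x)}\,dx\le Ch_k^p$. Apply Markov's inequality to these bounds and to the biases of the coordinate functions. We obtain a set $X\subset I_d$ of volume at least $1/2$ on which

$$\int|z-x|^p\,d\mu_{k,\Psi_k(x)}\le Ch_k^p\quad(k\le J),\qquad \Big|\sum_{k\le J}w_k\big(\gamma_k(\Psi_k(x))-x\big)\Big|\le C\epsilon. \tag{16}$$

For $x\in X$, the point $\gamma_k(\Psi_k(x))$ lies within $Ch_k$ of $x$. By Lemma 3, it lies on one of at most $Cm_k$ fixed arcs of length at most $Ch_k$.

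Divide $I_d$ into equal cubes with side in $[h_1/2,h_1]$. For such a cube $Q$, let $\nu_k(Q)$ count the arcs of $\gamma_k$ that come within $Ch_k$ of $Q$. As $h_k\ge h_1$, each arc is counted by cubes of total volume at most $Ch_k^d$. The mean of $\nu_k(Q)$ over the cubes is thus at most $Cm_kh_k^d\le C\lambda_k$.

At least a quarter of the cubes satisfy $\operatorname{vol}(X\cap Q)\ge\operatorname{vol}(Q)/4$. By Markov's inequality, one of these has $\nu_k(Q)\le C\lambda_k$ for all $k\le J$. Fix it. Since $\nu_1(Q)\ge1$, we have $\lambda_1\ge c$.

Suppose that $K<d$, and let $1\le j\le J$. By (16), for $x\in X\cap Q$,

$$\Big|\Big(\sum_{k\le j}w_k\Big)x-\sum_{k\le j}w_k\gamma_k(\Psi_k(x))\Big|\le C\delta_{j+1}.$$

An arc of $\gamma_k$, multiplied by $w_k$, is covered by $C\delta_k/\delta_{j+1}$ balls of radius $\delta_{j+1}$. The coefficient of $x$ is at least $1/K$, and $h_1\ge\delta_1$. Comparing volumes, we get

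$$\delta_1^d\le C\,\delta_{j+1}^d\prod_{k\le j}\frac{\lambda_k\delta_k}{\delta_{j+1}}.$$

Put $\ell_k=\log\lambda_k$. Since $\log(\delta_k/\delta_{j+1})=(\ell_{j+1}-\ell_k)/b$, this reads

$$(d-j)\,\ell_{j+1}\le d\,\ell_1+(b-1)\sum_{k\le j}\ell_k+C. \tag{17}$$

The numbers $A_0=1$ and $A_j=1/\chi_j$ satisfy $(d-j)A_j=(d-j+b)A_{j-1}$, and hence $(d-j)A_j=d+(b-1)\sum_{k<j}A_k$. As $b>1$, induction in (17) gives $\ell_{j+1}\le A_j\ell_1+C$. But $\ell_{J+1}=\log n$, so $\lambda_1\ge cn^{\chi_J}\ge cn^{\chi_K}$.

For $K\ge d$ we have $\chi_K=0$, and $\lambda_1\ge cn^{\chi_K}$ was shown above. In both cases

$$\epsilon^2=w_1^2(\lambda_1/n)^{2\beta/(2\beta+d)}\ge cn^{-e_K}.$$

*Part 2.* Now put $h_k=m_k^{-1/d}$ for $k\le J$. By (5), (13) and **BP 1**, $\int|z-\Phi_k(t)|^2\,d\mu_{k,t}\le Ch_k^2$ for all $t$. Hence $|\gamma_k-\Phi_k|\le Ch_k$, and (14) gives $|\gamma_k'|\le Ch_k^{1-d}$ on $T=[1/(8K),1-1/(8K)]$.

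By (5), each $\Psi_k$ preserves measure and $\Phi_k\circ\Psi_k=\mathrm{id}$ a.e. So there is a set $X$ of volume at least $1/2$ on which $\Psi_k(x)\in T$ and $\Phi_k(\Psi_k(x))=x$ for all $k$, and the second inequality of (16) holds.

Fix a small $\eta>0$. For one of the numbers $\rho=\eta^{2j+1}h_1$, $0\le j<K$, no $h_k$ lies in $(\eta\rho,\rho/\eta)$. Call $k\le J$ *coarse* if $h_k\ge\rho/\eta$. The index $1$ is coarse. Choose a cube $Q$ with side in $[\rho/2,\rho]$, at least half of which lies in $X$.

Cut $T$ into intervals with lengths in $[\rho^d/2,\rho^d]$. Those meeting $\Phi_k^{-1}(Q)$ are mapped by $\Phi_k$ into a cube of side $C\rho$. By preservation of measure, there are at most $C$ of them. For coarse $k$, the function $\gamma_k$ varies on each by at most $Ch_k^{1-d}\rho^d\le C\eta\rho$. For the other $k\le J$, we have $|\gamma_k(\Psi_k(x))-x|\le C\eta\rho$ on $X$.

By (16), $X\cap Q$ is thus covered by $C$ balls of radius $C(\eta\rho+\epsilon)$, with $C$ independent of $\eta$. So $\rho\le C(\eta\rho+\epsilon)$. For a small fixed $\eta$, this and (13) give $\epsilon\ge ch_1\ge c(n\epsilon^2)^{-1/d}$, which is the assertion. □

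The table lists the exponents of $1/n$ for $s=2$. The last column is Stone's exponent.

| $d$ | curves (5) | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|---|
| 2 | 1/2 | 4/7 | 2/3 | 2/3 | 2/3 |
| 3 | 2/5 | 4/9 | 5/9 | 4/7 | 4/7 |
| 4 | 1/3 | 4/11 | 26/55 | 82/165 | 1/2 |

**Remark 2.** Unequal weights are necessary when $2\le K<d$. For equal weights, (17) with $j=K$ gives the lower bound with $\chi_K$ replaced by the larger number $(d-K)/(d-K+bK)$.

## 4. Extension to higher smoothness using signed weights

By Theorem 2, convex estimators gain nothing from smoothness beyond two. Signed weights remove this restriction.

**THEOREM 3.** *Let $s>1$, $D=\binom{r+d}{d}$ and $K=(r+1)\big(1+d(r+1)D\big)$. There is a $K$-curve estimator, with weights depending only on $r$ and $d$, such that for all $f\in H^s$*

$$\sup_{x\in I_d}E\big(\tilde f_n(x)-f(x)\big)^2\le Cn^{-2s/(2s+d)}.$$

P r o o f. Let $q=\lceil n^{1/(2s+d)}\rceil$ and $h=1/q$. For $k=1,\dots,d$ take the curve (7) with distinguished coordinate $k$ and all $q_j=q$. Its direction $v_k=a^{(k)}/|a^{(k)}|$ is within $h$ of the $k$th unit vector. Write $\partial_k$ for the derivative along $v_k$, and let $x=S(\theta)$ as before.

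We first express $F(\theta)$ through values of $F$ on the sets $\mathcal L_k$, with coefficients independent of $\theta$. Fix nodes $\xi_1,\dots,\xi_D$ admitting unique interpolation by polynomials of degree at most $r$. By Lemma 1, choose $z_{ki}\in\mathcal L_k$ within $(d+1)h$ of $\theta+Bh\xi_i$, where $B$ is a large constant. After rescaling by $Bh$, these points are a small perturbation of the $\xi_i$. So for each $k$ they admit unique interpolation, with Lagrange polynomials bounded by $C$ within distance $(d+1)h$ of $\theta$.

Choose $z_0\in\mathcal L_1$ within $(d+1)h$ of $\theta$, and write $\theta-z_0=\sum_k\tau_kv_k$ with $|\tau_k|\le Ch$. For any polynomial $P$ of degree at most $r$, interpolation of $\partial_kP$ gives

$$P(\theta)-P(z_0)=\sum_k\tau_k\int_0^1\partial_kP\big(z_0+u(\theta-z_0)\big)\,du=\sum_{k,i}\tau_{ki}\,\partial_kP(z_{ki}),$$

where the $\tau_{ki}$ do not depend on $P$ and $|\tau_{ki}|\le Ch$. There are constants $\alpha_0,\dots,\alpha_r$ such that $g'(0)=\sum_j\alpha_jg(j)$ for all univariate polynomials $g$ of degree at most $r$. Consequently

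$$\tau_{ki}\,\partial_kP(z_{ki})=\sum_j\alpha_jP(z_{ki}+j\tau_{ki}v_k).$$

Taking for $P$ the Taylor polynomial of $F$ at $\theta$, we obtain

$$F(\theta)=F(z_0)+\sum_{k=1}^d\sum_{i=1}^D\sum_{j=0}^r\alpha_jF(z_{ki}+j\tau_{ki}v_k)+O(h^s). \tag{18}$$

The point $z_{ki}+j\tau_{ki}v_k$ belongs to $\mathcal L_k$. By (8), each value of $F$ on the right has the form $G(t)$, where $G=f\circ\Phi$ for one of our curves and $t=t(x)\in[1/4,3/4]$.

Estimate each such value by $\sum_{l=1}^{r+1}c_l\hat g^{(l)}(t)$. Here the $c_l$ come from **BP 2**, and $\hat g^{(l)}$ has degree $lq^{2d}$ and its own sample of size $\lfloor n/K\rfloor$. This defines an estimator (4) with $K$ terms.

We have $|a|=q^{d-1}$ and $|G^{(j)}|\le C|a|^j$ for $j\le r$, and the Hölder constant of $G^{(r)}$ is at most $C|a|^s$. Taylor's formula, **BP 1**, **BP 2** and (9) bound the bias in estimating $G(t)$ by

$$C\big(|a|^rq^{-2d(r+1)}+(|a|/q^d)^s+|a|/n\big)\le Ch^s.$$

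By (9), the variance is at most $Cq^d/n\le Ch^{2s}$. Together with (18), this completes the proof. □

The next theorem limits what signed weights can do. Its proof is given in Appendix B.

**THEOREM 4.** *Let $s>1$ and let $\tilde f_n$ be a $K$-curve estimator with arbitrary real weights.*

1) *If $K<d$, then $\mathcal R(\tilde f_n)\ge cn^{-2s/(2s+d+\kappa)}$, where $\kappa=\kappa(s,d)>0$.*
2) *For every $K$, $\mathcal R(\tilde f_n)\ge cn^{-1+\kappa}$, where $\kappa=\kappa(K)>0$ does not depend on $s$.*

**COROLLARY 1.** *Let $K^*(s,d)$ be the least $K$ for which some sequence of $K$-curve estimators has $\mathcal R(\tilde f_n)=O(n^{-2s/(2s+d)})$. Then $K^*(s,d)=d$ for $1<s\le2$. For $s>2$ we have $d\le K^*(s,d)<\infty$, and $K^*(s,d)\to\infty$ as $s\to\infty$.*

P r o o f. Combine Theorems 1, 3 and 4, noting that $2s/(2s+d)\to1$ as $s\to\infty$. □

For $s\le1$ one curve suffices by [10], so the required number jumps from $1$ to $d$ at $s=1$. We have not determined $K^*(s,d)$ for $s>2$, nor the exact exponent for signed weights and $K<d$.

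## Appendix A

We collect the required properties of the kernel (3). Its moments are classical, see [5].

**BP 1.** *$R_N(t,\cdot)$ is a probability density, and $\int_{|u-t|>v}R_N(t,u)\,du\le2e^{-m^2v^2}$. Hence $\int|u-t|^\alpha R_N(t,u)\,du\le C_\alpha m^{-\alpha}$ for $\alpha>0$.*

Indeed, it is the density of the $(Z+1)$th smallest of $N+1$ independent uniform variables, where $Z\sim\mathrm{Bin}(N,t)$ is independent of them. This order statistic exceeds $t+v\le1$ exactly when $Z'\le Z$, where $Z'\sim\mathrm{Bin}(N+1,t+v)$ counts the variables below $t+v$. Since $E(Z'-Z)\ge m^2v$, Hoeffding's inequality for $2N+1$ summands bounds the probability by $e^{-m^2v^2}$. The other tail is symmetric.

**BP 2.** *We have $\int(u-t)R_N(t,u)\,du=(1-2t)/(N+2)$. Let $c_1,\dots,c_{r+1}$ solve $\sum c_l=1$ and $\sum c_ll^{-i}=0$, $1\le i\le r$. Then, uniformly in $t$,*

$$\sum_lc_l\int_0^1(u-t)^jR_{lN}(t,u)\,du=O(N^{-r-1}),\qquad1\le j\le r.$$

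This follows from

$$\int_0^1 u^jR_N(t,u)\,du=\frac{E[(Z+1)\cdots(Z+j)]}{(N+2)\cdots(N+j+1)}.$$

The formula shows that each moment about $t$ of order $j\ge1$ is a polynomial in $t$ whose coefficients are rational in $N$ and vanish at infinity. The $c_l$ cancel the first $r$ terms of their expansions in $1/N$.

**BP 3.** *The sum $\sum_i\big(\int_{T_i}R_N(t,u)\,du\big)^2$ is at least $c\min(1,m/\nu)$ for all $t$, and at most $Cm/\nu$ for $t\in[1/4,3/4]$.*

By **BP 1**, the set $|u-t|\le2/m$ carries mass at least $1/2$. It meets at most $4\nu/m+2$ intervals $T_i$, so the Schwarz inequality gives the lower bound. The upper bound follows from $R_N(t,u)\le m^2\max_lB_l(t)\le Cm$, by the usual bound on the largest binomial probability.

Put $v(t)=\min(t,1-t)$, $\varrho(t)=\min\{v(t),\sqrt{v(t)}/m\}$ and $I(t)=[t-\varrho(t),t+\varrho(t)]$.

**BP 4.** *Let $1<p\le2$ and $0<t<1$. For complex $\zeta$ with $|\zeta-t|\le2\varrho(t)$ and any numbers $c_l$,*

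$$\sum_l|c_l|\,|B_l(\zeta)|\le C_p\Big(\sum_l|c_l|^pB_l(t)\Big)^{1/p}.$$

Let $p'=p/(p-1)\ge2$ and $z=\zeta-t$. By Hölder's inequality, it suffices to bound

$$\sum_l|B_l(\zeta)|^{p'}B_l(t)^{1-p'}=\Big(t\Big|1+\frac zt\Big|^{p'}+(1-t)\Big|1-\frac z{1-t}\Big|^{p'}\Big)^N.$$

For $|y|\le2$ we have $|1+y|^{p'}\le1+p'\operatorname{Re}y+C_p|y|^2$. The linear terms cancel, leaving $(1+C_p|z|^2/v(t))^N\le(1+4C_p/m^2)^N$, which is bounded.

**BP 5.** *Every $V\subset I_1$ is covered by at most $Cm$ intervals $I(t)$ with $t\in V$.*

By symmetry, let $V\subset[0,1/2]$. The set $V\cap[0,m^{-2}]$, if nonempty, is covered by $I(t)$ for any of its points $t$ that is at least half its supremum. Group the remaining points by the value of $\lfloor3m\sqrt t\rfloor$. If $t$ and $t'$ are in the same group, then

$$|t'-t|\le\frac{2\sqrt t+1/(3m)}{3m}\le\varrho(t).$$

So one interval covers each group.

## Appendix B

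We use the notation introduced before Lemma 3, and two published facts about a nonzero real polynomial $P$ of degree at most $D$ on $\mathbb R^d$.

(W) The points of a cube of side $h$ that lie within distance $\rho$ of $\{P=0\}$ have volume at most $C_{d,D}\,\rho h^{d-1}$ (Wongkew [14]).

(BG) If $\sup_{I_d}|P|=1$, then $\operatorname{vol}\{x\in I_d:|P(x)|\le\eta\}\le4d\,\eta^{1/D}$ (Brudnyi and Ganzburg [3]).

**Proof of Theorem 4, Part 1.** We may assume $\epsilon\le1$. Let $h$ be the power of two with $h\le\epsilon^{1/s}<2h$. Let $\lambda$ be the least power of two not below $\max(\lambda_0,nh^{2s+d})$, and put $\Lambda_i=\lambda^{B^i}$. The integer $B$ and the constant $\lambda_0\ge2$ are chosen at the end.

It suffices to prove that $\Lambda_{K+1}h>1$, since this gives the assertion with $\kappa=B^{-K-1}$. Suppose, on the contrary, that $\Lambda_{K+1}h\le1$.

*Active intervals.* For each $k\le J$, use **BP 5** to cover $I_1$ by at most $Cm_k$ intervals $I=I(t)$, $0<t<1$. Assign each point of $I_1$ to the first interval containing it. The measure

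$$\bar\mu_{k,I}=\sum_l\big(\sup_IB_l\big)\mu_k^l$$

dominates $\mu_{k,u}$ for all $u\in I$. Its mass is at most $C$, by Cauchy's formula on the circle $|\zeta-t|=2\varrho(t)$ and **BP 4** with $c_l=1$.

Call $I$ *$i$-active at $x$* if

$$|w_k|\,\bar\mu_{k,I}\{z:|z-x|\le2\Lambda_ih\}\ge\Lambda_i^{-s}.$$

This requires $|w_k|\ge c\Lambda_i^{-s}$. For a dyadic cube $Q_0$ of side $h$, let $\nu_{ki}(Q_0)$ count the intervals of the $k$th curve that are $i$-active somewhere in $Q_0$. For such an interval, the last inequality holds throughout $Q_0$ with radius $3\Lambda_ih$. By Fubini's theorem and (13), the mean of $\nu_{ki}$ over the cubes is at most

$$Cm_k|w_k|\Lambda_i^s(\Lambda_ih)^d\le C\Lambda_i^{s+d+1}/|w_k|. \tag{19}$$

Let $\mathcal A_i(x)$ be the set of $k\le J$ for which the interval assigned to $\Psi_k(x)$ is $i$-active at $x$. These sets increase with $i$. Hence there are an index $0\le i\le K$, a set $\mathcal A$, and a set $X$ of volume at least $c$ on which $\mathcal A_i(x)=\mathcal A_{i+1}(x)=\mathcal A$. Put

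$$\Lambda=\Lambda_i,\qquad\Lambda'=\Lambda_{i+1},\qquad\ell=\Lambda'h\le1,\qquad\delta=(\Lambda')^{1-s}.$$

*Test functions.* Fix a smooth map $\varphi\colon\mathbb R^d\to\mathbb R^d$ with $\varphi(z)=z$ for $|z|\le1/2$ and $\varphi(z)=0$ for $|z|\ge1$. For a dyadic cube $Q$ of side $\ell$ and centre $x_Q$, put $\varphi_Q(z)=\ell\varphi((z-x_Q)/\ell)$. For all choices of signs, the coordinates of $c\ell^{s-1}\sum_Q\pm\varphi_Q$ belong to $H^s$. Averaging over the signs gives

$$\sum_Q\|\Delta\varphi_Q\|^2\le C\epsilon^2\ell^{2-2s}\le C(h\delta)^2.$$

After discarding at most half of $X$, we thus have $|\Delta\varphi_Q(x)|\le Ch\delta$ whenever $x\in X\cap Q$.

The support of $\varphi_Q$ lies within $2\ell$ of such an $x$. So an index $k\le J$ outside $\mathcal A$ contributes at most $C\ell(\Lambda')^{-s}=Ch\delta$. An index $k>J$ contributes at most $C\epsilon\ell\le Ch\delta$. Therefore, for $x\in X\cap Q$,

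$$\Big|x-x_Q-\sum_{k\in\mathcal A}\Gamma_k(\Psi_k(x))\Big|\le Ch\delta,\qquad\Gamma_k(t)=w_k\int\varphi_Q\,d\mu_{k,t}. \tag{20}$$

*Volume count.* By (19) and Markov's inequality, some $Q_0$ satisfies $\operatorname{vol}(X\cap Q_0)\ge ch^d$ and $1\le\nu_{ki}(Q_0)\le C\Lambda^{s+d+1}/|w_k|$ for all $k\in\mathcal A$. For these $k$, both $\nu_{ki}(Q_0)$ and $|w_k|$ are then at most $C\Lambda^A$, where $A=2s+d+1$. Let $Q$ be the cube of side $\ell$ containing $Q_0$.

Fix an integer $M\ge2sK/(s-1)$, and cut every $I$ into $U=\lceil(\Lambda^A(\Lambda')^s)^{1/M}\rceil$ equal pieces. By **BP 4** and Cauchy's estimates, on each piece $\Gamma_k$ is within $C|w_k|\ell U^{-M}\le Ch\delta$ of a polynomial of degree less than $M$.

By (20), $X\cap Q_0$ is therefore covered by the $Ch\delta$-neighbourhoods of at most $(C\Lambda^AU)^K$ images of polynomial maps $\mathbb R^K\to\mathbb R^d$ of degree less than $M$. As $K<d$, we have $\binom{D+d}{d}>\binom{DM+K}{K}$ for some constant $D$. So each image lies in the zero set of a nonzero polynomial of degree at most $D$. Now (W) gives

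$$c\le C(\Lambda^AU)^K\delta\le C\Lambda^{2AK}(\Lambda')^{-(s-1)/2}.$$

Choose $B$ with $B(s-1)/2\ge2AK+1$. Since $\Lambda'=\Lambda^B$, the right side is at most $C/\lambda_0$. The constants do not depend on $\lambda_0$, so a large $\lambda_0$ gives a contradiction. □

**Proof of Theorem 4, Part 2.** Put $D=2K^2$ and $M=KD+1$. Since $d\ge2$, the polynomials of degree at most $D$ form a space of dimension greater than $KM$.

Let $u_j=|w_j|$ for $j\le J$, and $u_{J+1}=\epsilon$. If $P$ is in this space and $\sup_{I_d}|P|=1$, then $cP\in H^s$. Hence, for $0\le j\le J$,

$$\Big\|P-\sum_{k\le j}w_k\,g_k\circ\Psi_k\Big\|\le Cu_{j+1},\qquad g_k(t)=\int P\,d\mu_{k,t}. \tag{21}$$

In particular, $u_1\ge c$.

Let $1\le j\le J$, and let $W$ be the largest of $2$ and the numbers $|w_k|$, $N_k$, $k\le j$. The Bernstein coefficients of $g_k$ are bounded by one, so $|g_k^{(M)}|\le(2W)^M$. Cut $I_1$ into $U$ equal intervals. There is a set $X$ of volume at least $U^{-K}$ on which each $\Psi_k$ stays in one interval.

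On $X$, the sum in (21) is uniformly within $KW(2W/U)^M$ of the span of the functions $\Psi_k^i$, $k\le j$, $0\le i<M$. This span has dimension at most $KM$, so we can choose $P$ orthogonal to it in $L_2(X)$. By (BG), $|P|\ge cU^{-KD}$ on half of $X$. Thus (21) implies

$$Cu_{j+1}\ge\operatorname{vol}(X)^{1/2}\big(cU^{-KD}-KW(2W/U)^M\big).$$

Taking $U=\lceil CW^{M+1}\rceil$ with $C$ large, we obtain $u_{j+1}\ge cW^{-A}$, where $A$ depends only on $K$.

Put $Y=\max(2,n\epsilon^2)$. By (13), $W\le CY^2\max(1,u_j^{-4})$. Starting from $u_1\ge c$, induction gives $\epsilon=u_{J+1}\ge cY^{-A'}$ with $A'=A'(K)$. Then $Y\ge n\epsilon^2\ge cnY^{-2A'}$. For large $n$ it follows that $n\epsilon^2\ge cn^{1/(1+2A')}$. □
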